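# SECOND-ORDER ADMISSIBLE VARIATIONS AT ALMOST EVERY NORMAL: A SHARP DINI CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extra term in the second-order necessary conditions for a convex constraint is the support function of a set of admissible variations. We ask whether it equals the Alexandrov curvature of the constraint set for almost every normal. For a closed convex set in $\mathbb R^m$ with nonempty interior, this holds on every open set of normals where the support function has a Dini continuous Hessian, whatever its rank. For $m\ge3$ and every concave modulus that is not Dini, it fails on a set of positive measure for some convex body of the corresponding smoothness. Without smoothness, it can fail for almost every normal in $\mathbb R^3$. For convex bodies in dimension at least three, the same threshold decides whether the necessary conditions are sufficient for almost every linear perturbation of a $C^2$ objective.

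**Key words.** second-order admissible variations, critical cone, support function, Alexandrov's theorem, Dini condition, generic optimality conditions

**AMS subject classifications.** Primary, 90C46, 26B25; Secondary, 49J52, 52A20

## 1. Introduction

Let $Q\subset\mathbb R^m$ be closed and convex with nonempty interior, and let $F\in C^2(\mathbb R^m)$. We are concerned with the problems

$$(\mathcal P_c)\qquad\text{Minimize}\quad F(z)-\langle c,z\rangle\quad\text{subject to}\quad z\in Q,$$

where $c\in\mathbb R^m$. The curvature of $Q$ enters their second-order optimality conditions through an extra term, found by Kawasaki [12] and extended by Cominetti [7]. Páles and Zeidan [14], [15] express this term through a notion of Dubovitskii and Milyutin [10].

**DEFINITION.** *For $x\in Q$ and $d\in\mathbb R^m$, the set $V(x,d|Q)$ of* second-order admissible variations *consists of those $v$ for which $x+\varepsilon d+\varepsilon^2(v+w)\in Q$ whenever $\varepsilon>0$ and $|w|$ are small enough. The* critical cone *is $C(x|Q):=\{d\mid V(x,d|Q)\ne\emptyset\}$.*

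We write $\delta^*$ for support functions and $N(x|Q)$ for the normal cone, and we set $h:=\delta^*(\cdot|Q)$. Our starting point is a special case of [15, Theorems 1.1 and 2.5, Remark 2.3].

**THEOREM 1.1** (Páles and Zeidan). (a) *If $x$ is a local solution of $(\mathcal P_c)$ and $\xi:=c-\nabla F(x)$, then*

$$\xi\in N(x|Q),\qquad \langle\nabla^2F(x)d,d\rangle\ge2\delta^*(\xi|V(x,d|Q))\quad\text{for all }d\in C(x|Q)\cap\xi^\perp.\tag{1.1}$$

(b) *For $x\in Q$, a vector $d$ belongs to $C(x|Q)$ if and only if, for some $M>0$,*

$$\langle\zeta,d\rangle^2\le M|\zeta|\big(h(\zeta)-\langle\zeta,x\rangle\big)\quad\text{whenever }\langle\zeta,d\rangle>0.\tag{1.2}$$

There is also a classical way to measure curvature. Call $\xi\ne0$ an *ordinary normal* if $h$ is finite near $\xi$ and has a second-order Taylor expansion there. By Alexandrov's theorem [1], almost every (a.e.) point of the domain of $h$ is ordinary. For such a point put

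$$x:=\nabla h(\xi),\qquad H:=\nabla^2h(\xi),\qquad\mathcal C(\xi):=C(x|Q)\cap\xi^\perp.$$

Then $H\ge0$ and $H\xi=0$. The range of $H$ consists of the tangent directions of finite curvature, and the Moore–Penrose inverse $H^+$ measures the curvature in these directions. One always has (Lemma 2.1)

$$\mathcal C(\xi)\subset\operatorname{ran}H,\qquad\delta^*(\xi|V(x,d|Q))\le-\tfrac12\langle H^+d,d\rangle\quad(d\in\mathcal C(\xi)).\tag{1.3}$$

We call $\xi$ *exact* if both relations are equalities. At an exact normal, (1.1) detects all of the curvature of $Q$.

For a function $f$ differentiable at $\xi$, write

$$R_f(\zeta,\xi):=f(\zeta)-f(\xi)-\langle\nabla f(\xi),\zeta-\xi\rangle.$$

The last factor in (1.2) is $R_h(\zeta,\xi)$. Alexandrov's theorem evaluates it only up to an error $o(|\zeta-\xi|^2)$, which can exceed the quadratic term near $\xi+\ker H$. Criterion (1.2) thus leads to two questions.

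(i) Is almost every ordinary normal exact?

(ii) Does a convex function $f$ satisfy, at a.e. $\xi$ and for every $\theta>0$, the relative estimate

$$R_f(\zeta,\xi)\ge(\tfrac12-\theta)\langle\nabla^2f(\xi)(\zeta-\xi),\zeta-\xi\rangle\quad\text{for all }\zeta\text{ near }\xi\,?\tag{1.4}$$

Second-order tangent sets are known to be empty at particular points of some convex sets [5, section 3.2]. The theory of sufficient conditions excludes such behavior by assuming second-order regularity, as in Bonnans, Cominetti, and Shapiro [4], or parabolic derivability and regularity, as in Mohammadi, Mordukhovich, and Sarabi [13, Theorem 3.3]. The closest generic results are those of Spingarn and Rockafellar [16] for smooth nonlinear programs and of Drusvyatskiy, Ioffe, and Lewis [9] for semialgebraic and tame problems. They rest on smooth active manifolds, which are not available here. To our knowledge, (i) and (ii) have not been considered before.

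A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at zero. The class $C^{2,\omega}(U)$ consists of the $C^2$ functions whose Hessian has modulus of continuity $O(\omega)$ on compact subsets of $U$. The modulus is *Dini* if

$$\int_0^1\frac{\omega(s)}s\,ds<\infty,\qquad\text{or equivalently}\qquad\sum_k\omega(2^{-k})<\infty.$$

In section 2 we answer both questions affirmatively in $C^{2,\omega}$ when $\omega$ is Dini (Theorem 2.8 and Corollary 2.9). In section 3 we show that both answers are negative for every other modulus: question (i) for $m\ge3$, and question (ii) already for two variables. We also construct a convex body in $\mathbb R^3$ (a compact convex set with nonempty interior) for which $\operatorname{rank}H=1$ and $\mathcal C(\xi)=\{0\}$ at a.e. $\xi$. Section 4 treats $(\mathcal P_c)$ and the $L^\infty$ constraints of [15].

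The negative results concern variations that are admissible for all small $\varepsilon$. We make no claim about tangent sets defined along subsequences.

## 2. Admissible variations under a Dini condition

We begin with two elementary lemmas. The second uses the smooth maximum, as in [2].

**LEMMA 2.1.** *Let $\xi$ be ordinary. Suppose that $x+\varepsilon_id_i\in Q$, $\varepsilon_i\to0+$, $d_i\to d$, and $\liminf\langle\xi,d_i\rangle/\varepsilon_i\ge\beta\in\mathbb R$. Then $d\in\operatorname{ran}H$ and $\beta\le-\frac12\langle H^+d,d\rangle$. In particular, (1.3) holds.*

*Proof.* For every $u$ we have $\langle\xi+\varepsilon_iu,\varepsilon_id_i\rangle\le R_h(\xi+\varepsilon_iu,\xi)$. Dividing by $\varepsilon_i^2$ gives $\beta\le\frac12\langle Hu,u\rangle-\langle u,d\rangle$. Now minimize over $u$. For (1.3), take $d_i=d+\varepsilon_iv$ with $v\in V(x,d|Q)$. □

**LEMMA 2.2.** *Let $f$ be convex and of class $C^{2,\omega}$ near the closed ball $B_{2r}(\xi_0)$. For large $A$, there is a convex function $\tilde f$ on the whole space that equals $f$ on $B_r(\xi_0)$ and equals*

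$$g(\zeta):=A\big(\sqrt{1+|\zeta-\xi_0|^2}-\sqrt{1+2r^2}\big)$$

*outside $B_{2r}(\xi_0)$. Its Hessian is bounded and has global modulus of continuity $O(\omega)$.*

*Proof.* For large $A$, we have $g<f-1$ on $B_r(\xi_0)$ and $g>f+1$ near $\partial B_{2r}(\xi_0)$. Let $\vartheta$ be smooth and convex with $\vartheta(s)=|s|$ for $|s|\ge1$. Set $\tilde f:=\frac12(f+g+\vartheta(f-g))$ in the larger ball and $\tilde f:=g$ outside it. This function is convex because $s+t+\vartheta(s-t)$ is convex and nondecreasing in both variables. The other assertions are immediate. □

Until the end of Theorem 2.6, $f\in C^2(\mathbb R^m)$ is convex with bounded Hessian, $K$ is a closed ball, and $C$ denotes constants depending only on $m$ and $K$. For $\xi\in K$ and $\varepsilon>0$ define

$$S_\varepsilon(\xi):=\{\zeta\in K\mid R_f(\zeta,\xi)\le\varepsilon^2\},\qquad\|q\|_{\xi,\varepsilon}:=\max_{\zeta\in S_\varepsilon(\xi)}|\langle q,\zeta-\xi\rangle|.$$

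These norms are nondecreasing in $\varepsilon$ and upper semicontinuous in $(q,\xi)$. Convexity gives

$$|\langle q,\zeta-\xi\rangle|\le\|q\|_{\xi,\varepsilon}\max\{1,\varepsilon^{-2}R_f(\zeta,\xi)\}\qquad(\zeta\in K).\tag{2.1}$$

The sets $S_\varepsilon(\xi)$ can be arbitrarily eccentric, and they need not shrink to a point. We handle them with a version of the cap covering argument of Ewald, Larman, and Rogers [11]; see also [3].

**LEMMA 2.3.** *For each $\varepsilon>0$ there are finitely many boxes $P_i=\xi_i+\sum_{l=1}^m[-1,1]e_{il}$, with $\sum_i|P_i|\le C$, such that every $\xi\in K$ can be assigned an index $i$ satisfying*

$$S_\varepsilon(\xi)\subset P_i,\qquad\|\nabla f(\xi)-\nabla f(\xi_i)\|_{\xi,\varepsilon}\le C\varepsilon^2,$$

$$C^{-1}\|q\|_{\xi,\varepsilon}\le\max_l|\langle q,e_{il}\rangle|\le C\|q\|_{\xi,\varepsilon}\qquad(q\in\mathbb R^m).$$

*Proof.* By John's theorem, $c_\xi+E_\xi\subset S_\varepsilon(\xi)\subset c_\xi+mE_\xi$ for some point $c_\xi$ and some ellipsoid $E_\xi$ centered at zero. The *cores* $c_\xi+\frac12E_\xi$ lie in $K$, and their volumes are bounded away from zero for fixed $\varepsilon$. Choose a maximal disjoint family of cores, and let $\xi_i$ be the corresponding points.

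The core of any $\xi$ meets the core of some $\xi_i$ at a point $\zeta_0$. The affine function $g:=R_f(\cdot,\xi_i)-R_f(\cdot,\xi)$ satisfies $|g(\zeta_0)|\le\varepsilon^2$, and $g\ge-\varepsilon^2$ on $\zeta_0+\frac12E_\xi\subset S_\varepsilon(\xi)$. Hence $|\langle\nabla g,\cdot\rangle|\le4\varepsilon^2$ on $E_\xi$, and

$$|g|\le(4m+3)\varepsilon^2\quad\text{on }S_\varepsilon(\xi).$$

This gives the estimate for $\nabla g=\nabla f(\xi)-\nabla f(\xi_i)$. With $N:=4m+4$, convexity also gives

$$S_\varepsilon(\xi)\subset\xi_i+N(S_\varepsilon(\xi_i)-\xi_i)\subset\xi_i+2mNE_{\xi_i}.$$

Interchanging $\xi$ and $\xi_i$ in the first inclusion yields $2E_{\xi_i}\subset N(S_\varepsilon(\xi)-S_\varepsilon(\xi))$. Let $e_{il}$ be the semiaxes of $2mNE_{\xi_i}$. The inclusion in $P_i$ and the comparison of norms follow. The volume bound holds because the chosen cores are disjoint. □

The next lemma adapts the stability of gradients of convex functions (compare [6]) to these norms.

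**LEMMA 2.4.** *Let $\Phi,\Psi\in C^1(\mathbb R^m)$ be convex with $|\Phi-\Psi|\le\eta\varepsilon^2$, where $\eta>0$. For $A\ge1$ and $t>0$, the set of $\xi\in K$ at which*

$$\|\nabla\Phi(\xi)-\nabla f(\xi)\|_{\xi,\varepsilon}\le A\varepsilon^2,\qquad\|\nabla\Psi(\xi)-\nabla\Phi(\xi)\|_{\xi,\varepsilon}>t\varepsilon^2$$

*has measure at most $C\eta(A+t)/t^2$.*

*Proof.* First let $\phi,\psi\in C^1(\mathbb R)$ be convex with $|\phi-\psi|\le\eta$, and put $s:=4\eta/t$. If $\psi'(y)>\phi'(y)+t$, then

$$s\phi'(y+s)\ge\phi(y+s)-\phi(y)\ge s\psi'(y)-2\eta>s(\phi'(y)+t/2).$$

Similarly, $\psi'(y)<\phi'(y)-t$ implies $\phi'(y-s)<\phi'(y)-t/2$. Let $g$ be $\phi'$ truncated at $\pm(A+t)$. The nonnegative function $g(y+s)-g(y-s)$ has integral at most $4s(A+t)$, and it is at least $t/2$ on the set $\{|\phi'|\le A,\ |\psi'-\phi'|>t\}$. This set therefore has length at most $32\eta(A+t)/t^2$.

By Lemma 2.3, each point in the statement lies in some $P_i$ and satisfies, for some $l$,

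$$|\langle\nabla\Phi(\xi)-\nabla f(\xi_i),e_{il}\rangle|\le CA\varepsilon^2,\qquad|\langle\nabla\Psi(\xi)-\nabla\Phi(\xi),e_{il}\rangle|>t\varepsilon^2/C.$$

Subtract $\langle\nabla f(\xi_i),\cdot\rangle$ from $\Phi$ and $\Psi$, divide by $\varepsilon^2$, and apply the one-dimensional estimate on the lines $y\mapsto\zeta+ye_{il}$. By Fubini's theorem, these points of $P_i$ have measure at most $C\eta(A+t)t^{-2}|P_i|$. Sum over $i$ and $l$. □

We also need an estimate for mixed derivatives. It comes from the divergence structure of the Hessian determinant.

**LEMMA 2.5.** *Let $\phi\in C^2(\mathbb R^2)$ be convex in its second variable, and let $\eta>0$. Suppose that $|\phi_{pp}(p,y)-\phi_{pp}(p',y)|\le\eta$ for $p,p'\in[-2,2]$ and all $y$. Put*

$$D\phi(p,y):=\max_{|s|\le1}\Big|\phi_y(p+s,y)-\phi_y(p,y)-s\phi_{py}(p,y)-\tfrac{s^2}2\big(\phi_y(p+1,y)-2\phi_y(p,y)+\phi_y(p-1,y)\big)\Big|.$$

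*For $A\ge1$ and $0<t\le1$, the set of $(p,y)\in[-1,1]\times\mathbb R$ at which*

$$\max_{\nu=0,\pm1}|\phi_y(p+\nu,y)|\le A,\qquad D\phi(p,y)>t\tag{2.2}$$

*has area at most $CA\eta/t^2$.*

*Proof.* Subtract from $\phi(\cdot,y)$ its quadratic interpolant at any three nodes in $[-2,2]$. By Rolle's theorem, the remainder is bounded by $16\eta$ on $[-2,2]$, and its second derivative is bounded by $\eta$.

For fixed $p\in[-1,1]$, the first condition in (2.2) defines an interval $Y_p$. Use the nodes $p-1,p,p+1$. The $y$-derivative of the interpolant is bounded by $CA$ on $[-2,2]\times Y_p$. If $[y-\eta,y+\eta]\subset Y_p$ and $|p'|\le2$, the difference quotients of $\phi(p',\cdot)$ over $[y-\eta,y]$ and $[y,y+\eta]$ are therefore bounded by $A':=CA+32$. By convexity, $y$ belongs to the interval

$$Y:=\{y\mid|\phi_y(p',y)|\le A'\text{ for all }|p'|\le2\}.$$

Thus the points satisfying (2.2) with $y\notin Y$ have area at most $4\eta$.

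Now let $w$ be the remainder for the nodes $-2,0,2$. Since $w_y(\pm2,y)=0$, two integrations by parts give, for $[y_1,y_2]\subset Y$,

$$\int_{y_1}^{y_2}\!\!\int_{-2}^2w_{py}^2\,dp\,dy=\int_{y_1}^{y_2}\!\!\int_{-2}^2w_{pp}w_{yy}\,dp\,dy-\Big[\int_{-2}^2w_{pp}w_y\,dp\Big]_{y_1}^{y_2}.$$

(Prove this for smooth $\phi$, then approximate in $C^2$.) Here $|w_{pp}|\le\eta$ and $|w_y|\le CA$. Also $\int_{y_1}^{y_2}|w_{yy}|\,dy\le CA$, because $\phi_{yy}\ge0$ and $\int_{y_1}^{y_2}\phi_{yy}\,dy\le2A'$ for every $|p|\le2$. Hence $\int_Y\int_{-2}^2w_{py}^2\le CA\eta$.

The expression defining $D$ annihilates polynomials of degree two in $p$, so

$$D\phi(p,y)=Dw(p,y)\le|w_{py}(p,y)|+2\int_{-2}^2|w_{py}(p',y)|\,dp'.$$

Chebyshev's inequality completes the proof. □

We can now prove the main analytic result. It gives $\nabla f$ a second-order expansion in the norms above, although $f$ need not have third derivatives.

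**THEOREM 2.6.** *Suppose that $\nabla^2f$ has a Dini modulus of continuity $\omega$, and let $u\in\mathbb R^m$. For a.e. $\xi\in K$ there is $q\in\mathbb R^m$ such that*

$$\|\nabla f(\xi+\varepsilon u)-\nabla f(\xi)-\varepsilon\nabla^2f(\xi)u-\varepsilon^2q\|_{\xi,\varepsilon}=o(\varepsilon^2)\qquad(\varepsilon\to0+).\tag{2.3}$$

*Proof.* The norms are monotone in $\varepsilon$, so the assertion for $u$ implies the assertion for $\lambda u$ when $\lambda\ge1$. We may therefore assume that $|u|\le1$ and $f_{uu}\le2$. Put $\varepsilon_k:=2^{-k}$, $\omega_k:=\omega(\varepsilon_k)$, $\|\cdot\|_k:=\|\cdot\|_{\xi,\varepsilon_k}$, and

$$\chi_k:=\frac{f(\cdot+\varepsilon_ku)-2f+f(\cdot-\varepsilon_ku)}{2\varepsilon_k^2},\qquad q_k:=\nabla\chi_k(\xi).$$

Then $0\le\chi_k\le1$. For $k\ge j$, we have $|\chi_k-\chi_j|\le\omega_j$, and $f+\varepsilon_k^2\chi_j$ is convex.

*Step 1: construction of $q$.* Apply Lemma 2.4 with $\varepsilon=\varepsilon_k$ to the pairs $(f,f+\varepsilon_k^2\chi_k)$ and $(f+\varepsilon_k^2\chi_j,f+\varepsilon_k^2\chi_k)$. For $A\ge1$, $0<t\le1$, and $k\ge j$, we obtain

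$$|\{\|q_k\|_k>A\}|\le C/A,\qquad|\{\|q_j\|_j\le A,\ \|q_k-q_j\|_k>t\}|\le CA\omega_j/t^2.\tag{2.4}$$

We group the indices into dyadic blocks, as in the theory of orthogonal series. Let $j_i:=2^i$. Cauchy condensation gives $\sum_i2^i\omega_{j_i}<\infty$, and hence also $\sum_ii^4\omega_{j_i}<\infty$. By (2.4) and the Borel–Cantelli lemma, a.e. $\xi$ has the following property. For each integer $A\ge1$, each rational $t\in(0,1]$, and all large $i$, the inequality $\|q_{j_i}\|_{j_i}\le A$ implies

$$\|q_{j_{i+1}}-q_{j_i}\|_{j_{i+1}}\le i^{-2},\qquad\|q_k-q_{j_i}\|_k\le t\quad(j_i\le k\le j_{i+1}).\tag{2.5}$$

By the first estimate in (2.4) and Fatou's lemma, $\liminf_i\|q_{j_i}\|_{j_i}$ is finite a.e. Choose $A$ exceeding this limit by at least two, and start at a large index for which $\|q_{j_i}\|_{j_i}\le A-1$. The norms decrease with $k$, so induction using (2.5) gives $\|q_{j_i}\|_{j_i}\le A$ from then on. Consequently,

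$$\lim_{i\to\infty}\ \sup_{k\ge j_i}\|q_k-q_{j_i}\|_k=0.$$

In particular, $(q_{j_i})$ is a Cauchy sequence for the seminorm $\|\cdot\|_*:=\lim_k\|\cdot\|_k$ on $\mathbb R^m$. Let $q$ be a limit. Then

$$\limsup_k\|q_k-q\|_k\le\lim_i\Big(\sup_{k\ge j_i}\|q_k-q_{j_i}\|_k+\|q_{j_i}-q\|_*\Big)=0.\tag{2.6}$$

*Step 2: first differences.* Let $\rho:=R_f(\cdot,\xi)\ge0$ and $g_\pm:=\nabla f(\xi\pm\varepsilon_ku)-\nabla f(\xi)$. For $\zeta\in S_{\varepsilon_k}(\xi)$, convexity gives

$$\langle g_\pm,\zeta-\xi\rangle\le\rho(\zeta\pm\varepsilon_ku)\le\rho(\zeta+\varepsilon_ku)+\rho(\zeta-\varepsilon_ku)\le4\varepsilon_k^2.$$

Since $g_++g_-=2\varepsilon_k^2q_k$, it follows from (2.6) that, for a.e. $\xi$,

$$\|g_\pm\|_k\le(4+2\|q_k\|_k)\varepsilon_k^2=O(\varepsilon_k^2).\tag{2.7}$$

*Step 3: the remainder.* Put

$$r_k(\xi,s):=\nabla f(\xi+su)-\nabla f(\xi)-s\nabla^2f(\xi)u-s^2q_k.$$

Fix $A\ge1$ and $t\in(0,1]$. Let $X_k$ be the set of $\xi\in K$ such that

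$$\xi+\varepsilon_ku\in K,\qquad\|g_\pm\|_k\le A\varepsilon_k^2,\qquad\max_{|s|\le\varepsilon_k}\|r_k(\xi,s)\|_k>t\varepsilon_k^2.$$

Apply Lemma 2.3 with $\varepsilon=\varepsilon_k$, keeping only the indices assigned to points of $X_k$. For such a point, both $\xi$ and $\xi+\varepsilon u$ lie in $S_\varepsilon(\xi)$. Thus $\varepsilon u\in P_i-P_i$.

The set $X_k$ is covered by the sets $E_{il}$ of points $\xi\in P_i$ satisfying, with $e=e_{il}$,

$$\max_{\nu=0,\pm1}|\langle\nabla f(\xi+\nu\varepsilon u)-\nabla f(\xi_i),e\rangle|\le CA\varepsilon^2,\qquad\max_{|s|\le\varepsilon}|\langle r_k(\xi,s),e\rangle|>t\varepsilon^2/C.$$

For any $\zeta$, Lemma 2.5 applies with $\eta=4\omega_k$ to

$$\phi(p,y):=\varepsilon^{-2}\big(f(\zeta+p\varepsilon u+ye)-y\langle\nabla f(\xi_i),e\rangle\big).$$

It shows that $\{(p,y)\in[-1,1]^2\mid\zeta+p\varepsilon u+ye\in E_{il}\}$ has area at most $CA\omega_k/t^2$. The integral of this area over $\zeta$ is $4|E_{il}|$, and the area vanishes unless $\zeta\in\xi_i+4(P_i-\xi_i)$. Hence $|E_{il}|\le CA\omega_kt^{-2}|P_i|$, and so

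$$|X_k|\le CA\omega_k/t^2.$$

These bounds are summable. The Borel–Cantelli lemma and (2.7) give $\max_{|s|\le\varepsilon_k}\|r_k(\xi,s)\|_k=o(\varepsilon_k^2)$ for a.e. $\xi$. Together with (2.6), this proves (2.3) for $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$. □

The next lemma turns this expansion into an inequality that is valid beyond the region of smoothness.

**LEMMA 2.7.** *Let $f:\mathbb R^m\to(-\infty,\infty]$ be convex and of class $C^{2,\omega}$ on an open set $U$, where $\omega$ is Dini. For a.e. $\xi\in U$ and every rational vector $u$, there is $q$ such that, with $H:=\nabla^2f(\xi)$ and $\kappa:=\frac12\langle Hu,u\rangle$,*

$$G_s(\zeta):=R_f(\zeta,\xi)+\kappa s^2-\langle sHu+s^2q,\zeta-\xi\rangle\ge-o(s^2)\qquad(s\to0+),\tag{2.8}$$

*uniformly for $\zeta$ in bounded sets. Moreover, $G_s(\xi+su)=o(s^2)$.*

*Proof.* By Lemma 2.2 and a countable covering of $U$, we may assume that $\xi$ is interior to a ball $K\subset U$ for which (2.3) holds for all rational $u$. The last assertion is Taylor's formula.

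The gradient inequality at $\xi+\varepsilon u$ gives, uniformly in $\zeta$,

$$\langle\nabla f(\xi+\varepsilon u)-\nabla f(\xi),\zeta-\xi\rangle\le R_f(\zeta,\xi)+\kappa\varepsilon^2+o(\varepsilon^2).$$

By (2.1) and (2.3), for each $\theta>0$ and all small $\varepsilon$,

$$\langle\varepsilon Hu+\varepsilon^2q,\zeta-\xi\rangle\le(1+\theta)R_f(\zeta,\xi)+(\kappa+\theta)\varepsilon^2\qquad(\zeta\in K).$$

Put $\varepsilon=(1+\theta)s$ and divide by $1+\theta$. Since $\theta$ is arbitrary, (2.8) holds uniformly on $K$.

Given a bounded set, choose $\lambda\in(0,1)$ such that $\zeta':=(1-\lambda)(\xi+su)+\lambda\zeta\in K$ for all its points $\zeta$ and all small $s$. Then convexity gives $\lambda G_s(\zeta)\ge G_s(\zeta')-(1-\lambda)G_s(\xi+su)\ge-o(s^2)$. □

**THEOREM 2.8.** *Let $Q\subset\mathbb R^m$ be closed and convex with nonempty interior. If $h\in C^{2,\omega}(U)$, where $U$ is open and $\omega$ is Dini, then a.e. $\xi\in U$ is exact.*

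*Proof.* Apply Lemma 2.7 to $h$, and put $d:=Hu$. Since $d\perp\xi$,

$$G_s(\zeta)=\big[h(\zeta)-\langle\zeta,x+sd+s^2q\rangle\big]+\beta s^2,\qquad\beta:=\kappa+\langle q,\xi\rangle.$$

The bracket is positively homogeneous, so $G_s(t(\xi+su))=(1-t)\beta s^2+o(s^2)$ for fixed $t\ge0$. Taking $t=0$ and $t=2$ in (2.8) gives $\beta=0$.

Applied on the unit ball, (2.8) now says that $\operatorname{dist}(x+sd+s^2q,Q)=o(s^2)$. Let $y_s$ be the nearest point of $Q$ to $x+sd+s^2q$. Fix a ball $B_r(z)\subset Q$ and $\theta>0$. For small $s$, the set $Q$ contains the ball of radius $\theta rs^2$ centered at

$$(1-\theta s^2)y_s+\theta s^2z=x+sd+s^2(q+\theta(z-x))+o(s^2).$$

Thus $q+\theta(z-x)\in V(x,d|Q)$. Letting $\theta\to0$ and using (1.3), we obtain

$$\delta^*(\xi|V(x,d|Q))=-\kappa=-\tfrac12\langle H^+d,d\rangle.$$

This holds for a dense set of $d\in\operatorname{ran}H$. The set $\{(d,v)\mid v\in V(x,d|Q)\}$ is convex. Hence $\mathcal C(\xi)=\operatorname{ran}H$, and the left-hand side is a finite concave function on this subspace. The equality extends to all of it by continuity. □

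**COROLLARY 2.9.** *Under the assumptions of Lemma 2.7, (1.4) holds at a.e. $\xi\in U$ for every $\theta>0$.*

*Proof.* Choose finitely many rational $u$ with $\langle Hu,u\rangle\le1$ such that, for every $z$, one of them satisfies $\langle Hu,z\rangle\ge(1-\theta/2)\langle Hz,z\rangle^{1/2}$. Take $z=\zeta-\xi$ and $s=\langle Hz,z\rangle^{1/2}$. There is nothing to prove if $s=0$. Otherwise (2.8) gives $R_f(\zeta,\xi)\ge(\frac12-\frac\theta2-o(1))s^2$ as $\zeta\to\xi$. □

## 3. Convex bodies without critical directions

In Step 3 above, the expansion could fail at scale $2^{-k}$ only on a set of measure $O(\omega_k)$. We now produce failures on sets of about this size, so that they accumulate when $\sum\omega_k=\infty$. The construction was suggested by laminates for separately convex functions [8], but it uses no result about them.

**LEMMA 3.1.** *Let $\omega$ be a modulus that is not Dini, and let $\tau\in\{0,\frac14\}$. There are a Borel set $Z\subset\mathbb R$ and a continuous function $W(p,y)\ge0$ on $\mathbb R^2$, convex in $y$, with $W_p,W_{pp}$ continuous and $|W_{pp}|\le\frac15$, having the following properties.*

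(a) *If $\tau=\frac14$, then $W\in C^{2,\omega}(\mathbb R^2)$ and $|Z\cap[0,1]|\le\frac34$.*

(b) *If $\tau=0$, then $Z$ is countable and $W=\sum_ic_i(p)(y-y_i)_+$. The functions $c_i\ge0$ are continuous, $\sum_ic_i>0$, and $\sum_i(1+|y_i|)\sup c_i<\infty$.*

(c) *For a.e. $(p,y)\in(-1,1)\times(\mathbb R\setminus Z)$, the functions $\phi:=W(p,\cdot)$ and $\psi:=W_p(p,\cdot)$ are differentiable at $y$. For every $(d_1,d_2)\ne0$ and $M>0$, there are points $y'$ arbitrarily near $y$ with*

$$b:=d_2(y'-y)-d_1(\psi(y')-\psi(y))>0,\qquad b^2>MR_\phi(y',y).$$

*Proof. Step 1: blocks.* Fix a smooth convex function $r$ equal to $y_+$ for $|y|\ge1$. Put $r_\alpha(y):=\alpha r(y/\alpha)$ for $\alpha>0$, and $r_0(y):=y_+$.

A *block* is an interval $J=[y_J-\ell-\alpha,\,y_J+\ell+\alpha]$, where $0\le\alpha\le\ell/8$, together with numbers $\gamma,\lambda>0$. For $\nu=0,\pm1$ put $k_\nu(y):=r_\alpha(y-y_J-\nu\ell)$, and define

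$$\Lambda:=k_{-1}-2k_0+k_1,\qquad w_J(p,y):=\gamma\Big(\Lambda(y)\sin\frac p\lambda+2\sum_\nu k_\nu(y)\Big).$$

The coefficients of the $k_\nu$ in $w_J$ are nonnegative and sum to $6\gamma$. Hence $w_J\ge0$ is convex and $6\gamma$-Lipschitz in $y$.

Let $Z_J$ be the union of the three intervals $|y-y_J-\nu\ell|\le\alpha$. Off $Z_J$, both $w_J$ and $\partial_pw_J$ are locally affine in $y$. The function $\Lambda$ is $1$-Lipschitz and vanishes outside $J$. It satisfies $|\Lambda|\le2\ell$ everywhere and $|\Lambda'|=1$ on $J\setminus Z_J$.

*Step 2: placement of the blocks.* We proceed in stages $n=1,2,\dots$. Let $Z_{<n}$ be the union of the sets $Z_J$ from earlier stages. Let $\gamma'$ be the minimum of $1$ and all earlier values of $\gamma$. Choose $\mu_0=\mu_0(n)$, the reciprocal of an integer, so small that

$$\omega(\mu_0^3)\le\tfrac1{10},\qquad24n^4\mu_0\le2^{-n}\gamma',\qquad|\{y\mid0<\operatorname{dist}(y,Z_{<n})\le\mu_0\}|\le\tfrac1n.\tag{3.1}$$

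Divide $[-n,n]$ into intervals of length $\mu_0$, which form generation zero. If the intervals of generation $j$ have length $\mu=\mu_j$, set

$$\lambda:=\mu^3,\quad\eta:=2^{-n}\omega(\lambda),\quad\ell:=\eta\mu/n^3,\quad\gamma:=n^3\mu^5,\quad\alpha:=2^{-n}\tau\ell.$$

These parameters satisfy

$$\gamma\ell=\eta\lambda^2,\qquad\gamma\mu=n^3\lambda^2.\tag{3.2}$$

If $\eta\ge\mu$, place a block with these parameters at the center of each interval. The two remaining pieces belong to generation $j+1$. If $\eta<\mu$, simply bisect each interval.

Since $\eta\le\frac1{20}$ and $2\ell\le|J|\le3\ell$, we have $\mu_j/4\le\mu_{j+1}\le\mu_j/2$. As $\omega$ is not Dini,

$$\sum_j\eta_j\ge2^{-n}\sum_j\omega(64^{-j}\mu_0^3)=\infty.$$

The generations with $\eta_j<\mu_j$ contribute a finite amount to this sum. Each of the others removes a proportion at least $2\eta_j/n^3$ of what remains. After finitely many generations, the blocks therefore cover $[-n,n]$ up to measure $1/n$. Stage $n$ ends there.

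Let $W_n$ be the sum of the functions $w_J$ of stage $n$. Put $W:=\sum_nW_n$ and $Z:=\bigcup_JZ_J$.

*Step 3: regularity.* The values of $\gamma$ of the stage-$n$ blocks inside an interval of generation $j$ sum to at most $\gamma_j\sum_{i\ge0}2^i2^{-5i}\le2\gamma_j$. Over the whole stage they sum to at most $4n^4\mu_0^4$. Moreover,

$$|\partial_pw_J|\le2\eta\lambda,\qquad|\partial_p^2w_J|\le2\eta,$$

and $\partial_pw_J$ is Lipschitz in $y$ with constant $\gamma/\lambda=n^3\mu^2$. The blocks of one stage are disjoint, so (3.1) shows that

$$W_n\text{ and }\partial_pW_n\text{ are }2^{-n}\gamma'\text{-Lipschitz in }y.\tag{3.3}$$

Also $W_n=0$ for $y\le-n$. Hence the series for $W$, $W_p$, and $W_{pp}$ converge locally uniformly, $|W_{pp}|\le\frac15$, and (b) holds.

Suppose that $\tau=\frac14$. Then $|Z_J|\le3\cdot2^{-n}\tau|J|$, which gives the bound on $Z$. The inequality $\eta\ge\mu$ and (3.1) give $\lambda\le\alpha\le\ell$. By (3.2), all second derivatives of $w_J$ are $O(\eta)$ and all third derivatives are $O(\eta/\lambda)$, with absolute constants. Thus $\nabla^2w_J$ has modulus of continuity at most

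$$C\eta\min\{1,s/\lambda\}\le C2^{-n}\omega(s),$$

where we used the concavity of $\omega$. These Hessians are supported in the strips $\mathbb R\times J$, which are disjoint within each stage. Summing over $n$ proves (a).

*Step 4: proof of (c).* For $y\notin Z$, (3.3) and dominated convergence allow termwise differentiation of $\phi$ and $\psi$ at $y$.

Call stage $n$ *successful* for $(p,y)$ if $y$ lies in one of its blocks $J$, $\operatorname{dist}(y,Z_{<n})>\mu_0(n)$, and $|\cos(p/\lambda)|\ge1/n$ for that block. On each bounded part of $(-1,1)\times(\mathbb R\setminus Z)$, the points for which stage $n$ is unsuccessful have measure $O(1/n)$. By Fatou's lemma, a.e. point has infinitely many successful stages.

Consider such a stage. Let $I$ be the interval, of length $\mu$, at whose center $J$ was placed. Both points $y'=y\pm\mu/4$ lie in the interior of $I$. The earlier stages, and the stage-$n$ blocks outside $I$, contribute affine functions between these points. The remaining terms of $\phi$ have total Lipschitz constant at most $13\gamma$. Hence

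$$R_\phi(y',y)\le7\gamma\mu=7n^3\lambda^2.\tag{3.4}$$

On $I$ we have $|\partial_pW_n|\le2\eta\lambda$. The derivative of $\partial_pW_n(p,\cdot)$ at $y$ is $\beta:=(\gamma/\lambda)\Lambda'(y)\cos(p/\lambda)$. Using (3.3) for the later stages, we get

$$|R_\psi(y',y)+\beta(y'-y)|\le4\eta\lambda+\gamma\mu/2\le\lambda.$$

By (3.2), $n^2\lambda/4\le|\beta|\mu/4\le n^3\lambda/4$. For large $n$, the two values of $R_\psi(y',y)$ therefore have opposite signs and satisfy

$$n^2\lambda/8\le|R_\psi(y',y)|\le n^3\lambda.$$

Now $b=(d_2-d_1\psi'(y))(y'-y)-d_1R_\psi(y',y)$. If the first coefficient vanishes, then $d_1\ne0$, and one choice of $y'$ gives $b\ge|d_1|n^2\lambda/8$. Otherwise the first term dominates, because $n^3\lambda=o(\mu)$. In both cases one choice gives $b\ge c_0n^2\lambda$ for large $n$, with $c_0>0$ independent of $n$. Comparison with (3.4) proves (c). □

**THEOREM 3.2.** *With $W$ and $Z$ as in Lemma 3.1, the function*

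$$f(z,y):=\max_{|p|\le1}\big\{pz+\sqrt{1-p^2}+W(p,y)\big\}$$

*is convex, and it belongs to $C^{2,\omega}(\mathbb R^2)$ if $\tau=\frac14$. At a.e. $\xi\in\mathbb R\times(\mathbb R\setminus Z)$, its Hessian has rank one, and for every $d\ne0$ and $M>0$ there are points $\zeta$ arbitrarily near $\xi$ with*

$$\langle d,\zeta-\xi\rangle>0,\qquad\langle d,\zeta-\xi\rangle^2>MR_f(\zeta,\xi).\tag{3.5}$$

*At these points $\xi$, (1.4) fails for every $\theta<\frac12$.*

*Proof.* The function $f$ is a maximum of convex functions. Put $L:=\sqrt{1-p^2}+W$, so that $L_{pp}\le-\frac45$. The maximum is attained at the unique $p\in(-1,1)$ with $z=-L_p(p,y)$, and $f_{zz}=-1/L_{pp}>0$.

The map $T(p,y):=(-L_p(p,y),y)$ is a homeomorphism of $(-1,1)\times\mathbb R$ onto $\mathbb R^2$, and it is a $C^1$ diffeomorphism on each horizontal line. By Fubini's theorem it preserves null sets.

Let $(p,y)$ satisfy Lemma 3.1(c), and suppose that $f$ has a second-order expansion at $\xi=T(p,y)$. The function being maximized, with this $p$ fixed, touches $f$ from below at $\xi$. Hence $\nabla f(\xi)=(p,\phi'(y))$. For $\zeta=T(p,y')$ we obtain

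$$R_f(\zeta,\xi)=R_\phi(y',y),\qquad\langle d,\zeta-\xi\rangle=b.$$

This proves (3.5), which excludes a positive definite Hessian. Since $f_{zz}>0$, the Hessian equals $dd^T$ for some $d\ne0$. Applying (3.5) to this $d$ disproves (1.4).

If $\tau=\frac14$, then $T$ is a $C^1$ diffeomorphism whose derivative locally has modulus $O(\omega)$. The derivatives of $T^{-1}$ and of $\nabla f=(p,L_y)\circ T^{-1}$ then locally have modulus $O(\omega)$ as well. □

**THEOREM 3.3.** (a) *Let $m\ge3$, and let $\omega$ be a modulus that is not Dini. There is a convex body in $\mathbb R^m$ with $h\in C^{2,\omega}(\mathbb R^m\setminus\{0\})$ such that*

$$\operatorname{rank}\nabla^2h(\xi)=1\qquad\text{and}\qquad\mathcal C(\xi)=\{0\}\tag{3.6}$$

*on a set of positive measure.*

(b) *There is a convex body in $\mathbb R^3$ for which (3.6) holds at a.e. $\xi\in\mathbb R^3$.*

*Proof.* Write $\zeta=(\zeta',\zeta_m)$. Suppose first that $\xi=(\xi',1)$ is ordinary, that $(\xi_1,\xi_2)$ has the properties in Theorem 3.2, and that $h(\zeta',1)-f(\zeta_1,\zeta_2)$ is constant near $\xi'$. We claim that (3.6) holds on the ray through $\xi$.

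The rank of $H$ is one because $H\xi=0$. Let $d\in\mathcal C(\xi)$. By (1.3), $d_i=0$ for $3\le i<m$. For $\zeta=(\zeta',1)$ we have $\langle\zeta,d\rangle=\langle\zeta-\xi,d\rangle$, so (1.2) and (3.5) force $d_1=d_2=0$. Finally, $d\perp\xi$ gives $d_m=0$. The claim follows by homogeneity.

(a) Take $\tau=\frac14$ and regard $f$ as a function on $\mathbb R^{m-1}$. Let $\tilde f$ be given by Lemma 2.2 with $\xi_0=0$ and $r=1$. Define $h(0):=0$ and

$$h(\zeta):=\begin{cases}\zeta_m\tilde f(\zeta'/\zeta_m)&\text{if }\zeta_m>0,\\ A(|\zeta|-\sqrt3\,\zeta_m)&\text{if }|\zeta'|>2\zeta_m.\end{cases}$$

The two open regions cover $\mathbb R^m\setminus\{0\}$, and the formulas agree on their intersection. Thus $h$ is continuous and positively homogeneous. Away from zero it is locally convex and of class $C^{2,\omega}$. It is therefore the support function of a compact convex set. This set contains an open piece of a sphere, so it has nonempty interior. The claim applies to a.e. $\xi'$ with $|\xi'|<1$ and $\xi_2\notin Z$, and these points have positive measure.

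(b) Take $\tau=0$ and any modulus that is not Dini. With $A:=\sum_i|y_i|\sup c_i$, put

$$h(\zeta):=\max_{|p|\le1}\Big\{p\zeta_1+\big(A+\sqrt{1-p^2}\big)|\zeta_3|+\sum_ic_i(p)(\zeta_2-y_i|\zeta_3|)_+\Big\}.$$

The expression in braces is a sublinear function of $(\zeta_1,\zeta_2,t)$, nondecreasing in $t$, evaluated at $t=|\zeta_3|$. Hence $h$ is finite and sublinear. Since $h\ge(\zeta_1^2+\zeta_3^2)^{1/2}$ and $h(0,1,0)>0$, the corresponding compact convex set contains a disc and a point outside its plane.

Finally, $h(\zeta_1,\zeta_2,1)=f(\zeta_1,\zeta_2)+A$, the function $h$ is even in $\zeta_3$, and $Z$ is null. The claim gives (3.6) almost everywhere. □

*Remark 3.1.* The proof of Theorem 2.8 shows that $V(x,d|Q)\ne\emptyset$ whenever $\operatorname{dist}(x+sd+s^2q,Q)=o(s^2)$ for some $q$. At a normal satisfying (3.6), the inner second-order tangent set is therefore empty for every nonzero tangent direction orthogonal to $\xi$. In the terminology of [13], parabolic derivability fails in all these directions.

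## 4. Applications to optimization theory

We return to $(\mathcal P_c)$. A local solution $x$ has *quadratic growth* if, at feasible points $z$ near $x$, the objective exceeds its value at $x$ by at least a fixed positive multiple of $|z-x|^2$.

**THEOREM 4.1.** *Let $m\ge3$, and let $\omega$ be a modulus.*

(a) *Suppose that $\omega$ is Dini. Let $Q$ be a convex body with $h\in C^{2,\omega}(\mathbb R^m\setminus\{0\})$, and let $F\in C^2(\mathbb R^m)$. For a.e. $c$, every $x\in Q$ satisfying (1.1) is a local solution of $(\mathcal P_c)$ with quadratic growth.*

(b) *Suppose that $\omega$ is not Dini. There are a convex body with $h\in C^{2,\omega}(\mathbb R^m\setminus\{0\})$ and a quadratic function $F$ such that, for all $c$ in a set of positive measure, some $x\in Q$ satisfies (1.1) and is not a local solution.*

*Proof.* The map $\Psi(\xi):=\xi+\nabla F(\nabla h(\xi))$ is $C^1$ away from zero. Its derivative is $I+BH$, where $B:=\nabla^2F(x)$.

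(a) We exclude the critical values of $\Psi$ and of $\nabla F$, the set $\nabla F(\partial Q)$, and the image under $\Psi$ of the normals that are not exact. These sets are null, by Sard's theorem in equal dimensions, Theorem 2.8, and the fact that $C^1$ maps of $\mathbb R^m$ preserve null sets. Let $c$ lie outside them, and let $x$ satisfy (1.1).

If $\xi=0$, then $x$ is interior to $Q$, and $B$ is positive semidefinite and invertible. Quadratic growth follows.

If $\xi\ne0$, then $x=\nabla h(\xi)$ and $c=\Psi(\xi)$, so $\xi$ is exact. Condition (1.1) becomes $H+HBH\ge0$. If $\langle(H+HBH)u,u\rangle=0$, then $(I+HB)Hu=0$. Since $I+HB=\Psi'(\xi)^T$ is invertible, $Hu=0$. Therefore

$$\langle(B+H^+)d,d\rangle>0\qquad(0\ne d\in\operatorname{ran}H).\tag{4.1}$$

If quadratic growth failed, there would be feasible points $x+\varepsilon_id_i$ with $\varepsilon_i\to0+$, $|d_i|=1$, $d_i\to d$, and $\liminf\langle\xi,d_i\rangle/\varepsilon_i\ge\frac12\langle Bd,d\rangle$. By Lemma 2.1, this contradicts (4.1).

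(b) Take the body of Theorem 3.3(a). Choose $A>0$ and a compact set $E$ of positive measure on which (3.6) holds and the nonzero eigenvalue $\varrho$ of $H$ exceeds $1/A$. Put $F(z):=-\frac A2|z|^2$. Then $\Psi'=I-AH$ is invertible on $E$, so $\Psi(E)$ has positive measure.

Let $\xi\in E$, $c=\Psi(\xi)$, and $x=\nabla h(\xi)$. Condition (1.1) involves only $d=0$, and it holds by (1.3). Let $u$ be a unit eigenvector for $\varrho$. The feasible points $z_\varepsilon:=\nabla h(\xi+\varepsilon u)=x+\varepsilon\varrho u+o(\varepsilon)$ satisfy

$$\langle\xi,z_\varepsilon-x\rangle=R_h(\xi+\varepsilon u,\xi)-\varepsilon\langle u,z_\varepsilon-x\rangle=-\tfrac12\varrho\varepsilon^2+o(\varepsilon^2).$$

From $x$ to $z_\varepsilon$ the objective changes by $\frac12\varrho(1-A\varrho)\varepsilon^2+o(\varepsilon^2)$, which is negative for small $\varepsilon$. □

We conclude with pointwise constraints. Let $(\Omega,\mathcal A,\mu)$ be a complete finite measure space, let $Q$ be a convex body, and put

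$$\mathbf Q:=\{x\in L^\infty(\Omega,\mathbb R^m)\mid x(t)\in Q\text{ a.e.}\}.$$

The sets $V(x,d|\mathbf Q)$ and $C(x|\mathbf Q)$ are defined as before, using the $L^\infty$ norm. If $d\in C(x|\mathbf Q)$, then [15, (2.4) and Corollary 2.3] give $d(t)\in C(x(t)|Q)$ a.e. and, for $\varphi\in L^1(\Omega,\mathbb R^m)$,

$$\delta^*(\varphi|V(x,d|\mathbf Q))=\int_\Omega\delta^*\big(\varphi(t)|V(x(t),d(t)|Q)\big)\,d\mu(t).\tag{4.2}$$

**COROLLARY 4.2.** *Let $x\in\mathbf Q$, $d\in C(x|\mathbf Q)$, and $\varphi\in L^1(\Omega,\mathbb R^m)$ satisfy $\varphi(t)\in N(x(t)|Q)$ and $\langle\varphi(t),d(t)\rangle=0$ a.e. Assume that the distribution of $\varphi$ is absolutely continuous with respect to Lebesgue measure.*

(a) *If $h\in C^{2,\omega}(\mathbb R^m\setminus\{0\})$ with $\omega$ Dini, then*

$$\delta^*(\varphi|V(x,d|\mathbf Q))=-\frac12\int_\Omega\big\langle\nabla^2h(\varphi(t))^+d(t),d(t)\big\rangle\,d\mu(t).$$

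(b) *If $Q$ is the body of Theorem 3.3(b), then $d=0$.*

*Proof.* For a.e. $t$, the normal $\varphi(t)$ is ordinary, $x(t)=\nabla h(\varphi(t))$, and $d(t)\in\mathcal C(\varphi(t))$. Part (a) follows from Theorem 2.8 and (4.2). Part (b) follows from (3.6). □
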